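\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\overline{\mathbb{C}}_+}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\G}{\mathcal{G}}
\newcommand{\jj}{\mathrm{j}}
\allowdisplaybreaks

\begin{document}

\title{Robust Stable Inversion: LTI Set-Point Tracking with Finitely Many Steady-State Gains Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the steady-state gains of a compact family of stable plants guarantee that one linear time-invariant (LTI) controller, of any order, drives every set-point error to its least-squares residual. The plants may be non-minimum phase, non-square, or singular. We give a necessary and sufficient condition and prove that deciding it for a finite list of rational gains is PSPACE-complete. Hardness persists with two outputs, and also for rank-two multiplicative perturbations of norm at most $1+\varepsilon$, whereas rank-one perturbations give a linear program. For solvable lists, an inverse of singly exponential order always suffices, and exponential order is sometimes required. We deduce that simultaneous stabilization of finitely many planar systems $\dot x=B_iu$ by LTI dynamic state feedback is PSPACE-complete.
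\end{abstract}

\section{Introduction}
An inverse is computed from one model, but a machine must run under many payloads, operating points, and faults. Inversion-based control therefore depends on knowing whether a single fixed design can serve all of them.

The theory of inversion goes back to Brockett and Mesarovi\'c \cite{brockett} and Silverman \cite{silverman}, and Tomizuka \cite{tomizuka} gave an approximate inverse for non-minimum phase plants. Francis and Wonham \cite{francis} identified the feedback structure that preserves asymptotic tracking under small model errors. Davison \cite{davison} showed that, for a stable plant, the steady-state gain is enough to design such a regulator up to tuning. Garcia and Morari \cite{garcia} placed an inverse in a loop with the nominal model, and Morari \cite{morari} gave a necessary determinant test and a sufficient eigenvalue test for integral control.

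Recently, K\"urk\c{c}\"u and Tomizuka \cite{kt} proposed a loop of this kind for non-minimum phase, non-square, and singular plants. It uses two copies of an approximate inverse and aims to reduce the error to an unavoidable residual without learning. Their robustness argument needs a multiplicative perturbation of norm below one. Yet their own example tracks under a perturbation of norm above three. This raises two questions: which uncertainty sets can such a loop handle, and how large must the inverse be?

Exact answers to related stabilization questions are known for two plants \cite{vv}, for a scalar uncertain gain \cite{ktan}, and for rank-one uncertainty, where synthesis is convex \cite{rm}. Recent work treats segments of multivariable plants \cite{cui,qiu} and dynamic state feedback for finite families \cite{zeng}. For three general plants, conditions on the real axis do not suffice \cite{bgmr}, and no finite test by rational operations exists \cite{bg}. Neither fact determines a complexity class.

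On the computational side, several design problems for static or bounded-order controllers are NP-hard \cite{bt}. Unconstrained static output feedback joined this list in 2026 \cite{lofberg,ahmadi}. In that problem the difficulty comes from the restriction on the order, since dynamic stabilization of one plant is easy. We know of no earlier PSPACE-hardness result for LTI control of finitely many LTI plants.

In this paper, we leave the order free and answer both questions for constant references and stable plants whose uncertainty is specified by steady-state gains. As $s$ decreases from $\infty$ to $0$, a robust inverse traces a path of real matrices that avoids one hypersurface for each plant. Designing the inverse is thus a motion-planning problem. This leads to three contributions:

\noindent 1) We show that every such path can be converted into a stable inverse, which gives a necessary and sufficient condition on the set of gains (Theorem~\ref{th:iff}).

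\noindent 2) Our main result is that deciding this condition for a finite list of rational gains is PSPACE-complete (Theorem~\ref{th:pspace}). The transition is sharp in three respects: one versus two outputs, perturbations of rank one versus two, and, for square invertible gains, perturbation norm below $1$ versus $1+\varepsilon$. It follows that simultaneous stabilization by LTI controllers of unrestricted order is PSPACE-hard (Corollary~\ref{co:simul}).

\noindent 3) We prove that a solvable finite rational list always admits an inverse of singly exponential order. We also give lists for which every LTI controller needs exponentially many states and a doubly exponential spread of closed-loop poles (Theorem~\ref{th:order}).

Our goal is to find the limits of fixed linear designs. Periodic and nonlinear controllers can stabilize larger families \cite{kpt,shakouri}, and the lower bounds are not claimed for them.

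Section~\ref{sec:prel} collects the tools and states the problem. Section~\ref{sec:main} proves the results, Section~\ref{sec:ex} works through examples, and Section~\ref{sec:conc} closes with open questions.

\section{Preliminaries}\label{sec:prel}
\subsection{Algebraic Preliminaries}
Let $\Cp=\{s:\Re(s)\ge0\}\cup\{\infty\}$, and let $\RH$ denote the real rational matrices without poles in $\Cp$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $G^\dagger$ for the Moore--Penrose inverse, so that $GG^\dagger$ is the orthogonal projection onto $\im G$. The indicator vector of a set $J$ is $\mathbf 1_J$. For $x\in\R^n$, put
\begin{equation*}
[x]\triangleq\begin{bmatrix}x&0\\0&x\end{bmatrix}\in\R^{2n\times2}.
\end{equation*}
PSPACE is the class of problems decidable with polynomial memory. It contains NP. We use the following published results, in which $\nu\ge2$.

\textit{F1 (Reconfiguration \cite{ito}).} Given a graph and an integer $k$, call a vertex set \textit{admissible} if it is independent and has at least $k$ elements. Two admissible sets are \textit{equivalent} if one can be changed into the other through admissible sets by adding or deleting one vertex at a time. Deciding equivalence is PSPACE-complete.

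\textit{F2 (Connectivity \cite{canny88,canny93,bpr}).} Consider a semialgebraic set given by a quantifier-free formula with rational polynomials of bounded degree. Whether two rational points lie in the same connected component is decidable in PSPACE, and in polynomial time if the number of variables is fixed.

\textit{F3 (Roadmaps \cite[Ch.~15--16]{bpr}).} Let a compact subset of $\R^N$ be defined by one equation and one weak inequality of degree at most $\nu$. Two distinct points of the same component are joined within the set by a simple semialgebraic arc whose Zariski closure has degree at most $\nu^{N^{O(1)}}$.

\textit{F4 (Elimination \cite[Ch.~14]{bpr}, with Cauchy's root bound).} Let an algebraic subset of $\R^N$ be defined by integer polynomials of degree at most $\nu$ with coefficients of at most $b$ bits. If a coordinate takes finitely many values on this set, their moduli are at most $2^{b\nu^{O(N)}}$.

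\textit{F5 (Landau's theorem \cite{hempel}).} There is an absolute constant $C_L$ such that $|h'(s_0)|\le C_L/r$ whenever $h$ is holomorphic on $|s-s_0|<r$, omits the values $\pm2$, and satisfies $|h(s_0)|<2$.

\subsection{Problem Statement}
Consider the uncertain system
\begin{equation}\label{eq:plant}
y_\Pi=P_\Pi u+d,\qquad e\triangleq y_d-y_\Pi,\qquad P_\Pi\in\Pi,
\end{equation}
with $n_u$ inputs, $n_y$ outputs, a reference $y_d$, and an unmeasured disturbance $d$. Each plant has a stable realization with unknown initial state. Its zeros and its rank are unrestricted.

\begin{assumption}\label{as:compact}
$\Pi$ is a nonempty subset of $\RH$ that is compact in the $\mathcal H_\infty$ norm. Its \textit{gain set} is $\G\triangleq\{P_\Pi(0):P_\Pi\in\Pi\}$.
\end{assumption}

\begin{problem}\label{pr:main}
Find one finite-dimensional proper LTI controller $u=K_ry_d-Ky_\Pi$ such that, for every $P_\Pi\in\Pi$, the closed loop is well posed and exponentially stable, and
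\begin{equation}\label{eq:res}
e(t)\to(I-GG^\dagger)(y_d-d),\qquad G=P_\Pi(0),
\end{equation}
for all constant $y_d,d$ and all initial states.
\end{problem}

\begin{definition}
A nonempty compact set $\G\subset\R^{n_y\times n_u}$ is \emph{trackable} if Problem~\ref{pr:main} has a solution for each $\Pi$ that satisfies Assumption~\ref{as:compact} and has gain set $\G$.
\end{definition}

\begin{remark}
The limit in \eqref{eq:res} is the smallest error that a constant input can leave, and it is zero when $G$ has full row rank. It refers to the actual plant, whereas the residual in \cite{kt} refers to the nominal image. We adopt the architecture of \cite{kt} but use none of its theorems.
\end{remark}

Fix any nominal model $P\in\Pi$. For an approximate inverse $Q\in\RH$, the dual feedforward loop of \cite{kt}, which is the internal model structure of \cite{garcia}, is
\begin{equation}\label{eq:loop}
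u=Qy_d-Q(y_\Pi-Pu).
\end{equation}
Put $D\triangleq I+(P_\Pi-P)Q$. Since all blocks are stable, the loop is well posed and stable if and only if
\begin{equation}\label{eq:stab}
\det D(s)\ne0\quad\text{for all }s\in\Cp .
\end{equation}
The error then satisfies
\begin{equation}\label{eq:sens}
e=(I-PQ)D^{-1}(y_d-d).
\end{equation}
Conversely, suppose that $K$ stabilizes every member of $\Pi$. Then $Q=K(I+PK)^{-1}$ is stable, and
\begin{equation}\label{eq:DK}
D=(I+P_\Pi K)(I+PK)^{-1}
\end{equation}
has the stable inverse $I-(P_\Pi-P)K(I+P_\Pi K)^{-1}$. Hence every robustly stabilizing LTI controller satisfies \eqref{eq:stab}, and it satisfies \eqref{eq:sens} when $y_d=0$.

\section{Main Results}\label{sec:main}
\subsection{Approximate Right Inverse}
We first convert a path of matrices into a stable transfer matrix, using the classical device of separated time scales. Let $\mathbb D=\{t\in\mathbb C:|t-\frac12|\le\frac12\}$, and let $\mathcal O\subset\mathbb C^{n_u\times n_y}$ be open. A matrix polynomial $\gamma$ is a \textit{short arc} in $\mathcal O$ if $\gamma(\mathbb D)\subset\mathcal O$. By compactness, a fine enough subdivision splits any polygonal path in $\mathcal O$ into short arcs.

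\begin{lemma}\label{le:real}
Let $\gamma_1,\dots,\gamma_L$ be short arcs in $\mathcal O$ with $\gamma_1(0)=0$, $\gamma_{i+1}(0)=\gamma_i(1)$, and $\gamma_L(1)=X$. For large $\tau$, the stable and strictly proper matrix
\begin{equation}\label{eq:Q0}
Q_0(s)=\sum_{i=1}^L\Bigl(\gamma_i\Bigl(\frac1{1+\tau^is}\Bigr)-\gamma_i(0)\Bigr)
\end{equation}
satisfies $Q_0(0)=X$ and $Q_0(\Cp)\subset\mathcal O$. Its McMillan degree is at most $n_y\sum_i\deg\gamma_i$, and it is real if the arcs are real.
\end{lemma}
\begin{proof}
Fix $s\in\Cp$ and put $t_i=1/(1+\tau^is)\in\mathbb D$. Let $l$ be the least index with $|\tau^ls|>\tau^{-1/2}$, or $l=L$ if there is none. Then $|t_i-1|\le\tau^{-1/2}$ for $i<l$, and $|t_i|\le\tau^{-1/2}$ for $i>l$. The sum telescopes to
\begin{equation*}
Q_0(s)=\gamma_l(t_l)+O(\tau^{-1/2}),
\end{equation*}
uniformly in $s$. Since $\bigcup_l\gamma_l(\mathbb D)$ is a compact subset of $\mathcal O$, the inclusion follows. The $i$th term of \eqref{eq:Q0} is realized by $\deg\gamma_i$ first-order lags on each of the $n_y$ channels, which gives the degree bound. The other claims are immediate.
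\end{proof}

\subsection{Necessary and Sufficient Conditions}
Fix $G_0\in\G$ and define the open set
\begin{align}
\Omega\triangleq\{X\in\R^{n_u\times n_y}:\ &\det(I+(G-G_0)X)\ne0\nonumber\\
&\text{for all }G\in\G\}.\label{eq:Omega}
\end{align}
Let $\Omega_0$ be the connected component of $\Omega$ containing $0$. Let $\Omega_{\mathbb C}$ be the set defined by \eqref{eq:Omega} with complex $X$.

\begin{theorem}\label{th:iff}
Let $\G$ be compact, and let $H\in\RH$ be any strictly proper $n_u\times n_u$ matrix with $H(0)=I$. The following are equivalent:
\begin{itemize}
\item[a.] $\G$ is trackable.
\item[b.] Problem~\ref{pr:main} is solvable for $\Pi_H\triangleq\{GH(s):G\in\G\}$.
\item[c.] Both of the following conditions hold:
\begin{align*}
\text{C1: }&\im G=\im G_0\text{ for all }G\in\G,\\
\text{C2: }&G_0X=G_0G_0^\dagger\text{ for some }X\in\Omega_0 .
\end{align*}
\end{itemize}
In that case there is a $Q_0$, depending only on $\G$ and $G_0$, with the following property. For each $\Pi$ with gain set $\G$ and each nominal $P\in\Pi$ with $P(0)=G_0$, the loop \eqref{eq:loop} with $Q(s)=Q_0(s/\epsilon)$ solves Problem~\ref{pr:main} for all small $\epsilon>0$.
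\end{theorem}
\begin{proof}
(a$\implies$b) $\Pi_H$ satisfies Assumption~\ref{as:compact}.

(b$\implies$c) Take $P=G_0H$, let $Q$ correspond to a solution, and put
\begin{equation}\label{eq:Xs}
X(s)=H(s)Q(s).
\end{equation}
By \eqref{eq:stab}, $X(s)\in\Omega$ for real $s\in[0,\infty]$. Since $X(\infty)=0$, the matrix $X=X(0)$ lies in $\Omega_0$. By \eqref{eq:sens}, the steady-state error map is
\begin{equation}\label{eq:SG}
S_G\triangleq(I-G_0X)\bigl(I+(G-G_0)X\bigr)^{-1},
\end{equation}
and \eqref{eq:res} requires $S_G=I-GG^\dagger$. The case $G=G_0$ gives C2. The image of \eqref{eq:SG} does not depend on $G$, so neither does $(\im G)^\perp$. This gives C1.

(c$\implies$a) Join $0$ to $X$ by a polygon in $\Omega_0$, and apply Lemma~\ref{le:real} with $\mathcal O=\Omega_{\mathbb C}$. By compactness,
\begin{equation*}
\bigl|\det\bigl(I+(G-G_0)Q_0(s)\bigr)\bigr|\ge c_0>0\quad\text{on }\G\times\Cp .
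\end{equation*}
Let $Q(s)=Q_0(s/\epsilon)$ and $\epsilon\to0$. Assumption~\ref{as:compact} makes $\Pi$ bounded and equicontinuous at $s=0$. For $|s|\le\sqrt\epsilon$, the matrix $P_\Pi(s)-P(s)$ therefore approaches $P_\Pi(0)-G_0$ uniformly. For $|s|\ge\sqrt\epsilon$, $Q(s)\to0$ uniformly. Thus \eqref{eq:stab} holds for all plants once $\epsilon$ is small.

By C1 and C2, $(I-G_0X)(G-G_0)=0$. Hence $S_G=I-G_0X=I-GG^\dagger$, which is \eqref{eq:res}.
\end{proof}

\begin{remark}\label{re:small}
If every $G\in\G$ equals $(I+\Delta)G_0$ with $\|\Delta\|<1$, the segment from $0$ to $G_0^\dagger$ lies in $\Omega$. So C2 is automatic in the small-gain regime of \cite{kt}, and C1 is automatic there when $G_0$ has full row rank. Subspace conditions similar to C1 appear in optimal steady-state control \cite{lawrence}.
\end{remark}

\begin{remark}
Statement b covers constant multiplicative perturbations $(I+\Delta)P$ of any stable, strictly proper, square $P$ with $P(0)$ invertible, by taking $H=P(0)^{-1}P$. For an individual family that is not of the form $\Pi_H$, we claim only that C1 and C2 are sufficient.
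\end{remark}

When the conditions fail, LTI feedback cannot improve on the open-loop worst-case steady-state error at all.

\begin{corollary}\label{co:gap}
If $\G$ is not trackable, every LTI controller that stabilizes $\Pi_H$ has $\max_{G\in\G}\|S_G\|\ge1$.
\end{corollary}
\begin{proof}
Suppose that $\|S_G\|<1$ for all $G$. As above, $X\in\Omega_0$. Put $X_t=X(I-tS_{G_0})^{-1}$ for $t\in[0,1]$. With $\Delta=G-G_0$ we have $S_{G_0}=S_G(I+\Delta X)$, so
\begin{equation*}
I+\Delta X_t=(I-tS_G)(I+\Delta X)(I-tS_{G_0})^{-1}.
\end{equation*}
All three factors are invertible, and hence $X_1\in\Omega_0$. Moreover $G_0X_1=I$, and each $GX_1=I+\Delta X_1$ is invertible. Thus C1 and C2 hold, a contradiction.
\end{proof}

For finite families, sinusoids add only a rank condition.

\begin{corollary}
Let $\Pi$ be finite with a trackable gain set. Let $W$ be a finite set of positive frequencies at which every plant has full row rank. Then Problem~\ref{pr:main} has a solution that also gives zero asymptotic error for sinusoidal $y_d,d$ with frequencies in $W$.
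\end{corollary}
\begin{proof}
For $\omega\in W$, a generic complex matrix $Y$ makes all $P_\Pi(\jj\omega)Y$ invertible. Then $X_\omega=Y(P(\jj\omega)Y)^{-1}$ lies in the set where all determinants $\det(I+(P_\Pi-P)(\jj\omega)X)$ are nonzero. This set contains $0$. It is the complement of the zero set of a complex polynomial, so it is connected. Lemma~\ref{le:real} gives $Q_\omega$ with values in it and $Q_\omega(0)=X_\omega$.

For $\omega\in\{0\}\cup W$, choose a stable proper scalar $b_\omega$ that equals $1$ at $\jj\omega$ and vanishes at the other points of $\{0\}\cup\pm\jj W$, with $b_0$ real. Define $b_{-\omega}$ and $Q_{-\omega}$ by conjugating coefficients. Then
\begin{equation*}
Q(s)=\sum_{\omega\in\{0\}\cup\pm W}b_\omega(s)\,Q_\omega\Bigl(\frac{s-\jj\omega}{\epsilon}\Bigr)\in\RH .
\end{equation*}
Within distance $\sqrt\epsilon$ of $\jj\omega$, it equals $Q_\omega((s-\jj\omega)/\epsilon)+o(1)$. Away from all these points it is $o(1)$. So \eqref{eq:stab} holds for small $\epsilon$, as in Theorem~\ref{th:iff}. Finally, $Q(0)=Q_0(0)$ and $P(\jj\omega)Q(\jj\omega)=I$ for $\omega\in W$, so \eqref{eq:sens} gives the claim.
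\end{proof}

\subsection{Computational Complexity}
From now on, $\G=\{G_0,\dots,G_m\}$ is a list of rational matrices and $\Delta_i\triangleq G_i-G_0$. By Theorem~\ref{th:iff}, trackability is the same as solvability of Problem~\ref{pr:main} for the explicit plants $G_i/(s+1)$.

The next lemma shows that two-output plants can impose prescribed quadratic constraints on the inverse. Encoding arithmetic by signs of determinants is in the spirit of Mn\"ev \cite{mnev}, and PSPACE-hardness of motion planning originates with Reif \cite{reif}.

\begin{lemma}\label{le:sim}
Let $f_l(x)=\det M_l(x)$, $l=1,\dots,q$, where each $M_l$ is a $2\times2$ matrix of affine functions of $x\in\R^n$ with rational coefficients. Suppose that $f_l(0)>0$, and let $\mu\in(0,1]$ be rational. One can compute in polynomial time $q+8n$ matrices $\Delta_i\in\mathbb Q^{2\times2n}$ such that the set
\begin{equation*}
\mathcal W=\{X\in\R^{2n\times2}:\det(I_2+\Delta_iX)>0\text{ for all }i\}
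\end{equation*}
has the following properties.
\begin{itemize}
\item[a.] If all $|x_a|<2$ and all $f_l(x)>0$, then $[x]\in\mathcal W$.
\item[b.] If $X\in\mathcal W$ and $x=(X_{11},\dots,X_{n1})^T$, then all $|x_a|<2$ and all $f_l(x)>-\mu$.
\item[c.] The functions $1\pm X_{a1}/2$, $a\le n$, are among the determinants.
\end{itemize}
\end{lemma}
\begin{proof}
Let the integer $B\ge1$ bound the coefficients of all $M_l$, and put $\delta=\mu/(144n^2B^2)$. A rank-one matrix $\Delta=vw^T$ gives $\det(I_2+\Delta X)=1+w^TXv$. For each $a\le n$, eight such matrices therefore impose
\begin{gather}
|X_{a1}|<2,\qquad|X_{a2}|<\delta,\qquad|X_{n+a,1}|<\delta,\nonumber\\
|X_{a1}+X_{n+a,1}-X_{a2}-X_{n+a,2}|<\delta.\label{eq:tube}
\end{gather}
The last constraint uses $v=(1,-1)^T$, and the first gives c.

Next, write $M_l(x)=M_l(0)+A_l[x]$ with $A_l\in\mathbb Q^{2\times2n}$. The matrix $\Delta=M_l(0)^{-1}A_l$ imposes
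\begin{equation}\label{eq:quad}
\det\bigl(M_l(0)+A_lX\bigr)>0 .
\end{equation}
Substituting $X=[x]$ in \eqref{eq:tube} and \eqref{eq:quad} proves a.

For b, \eqref{eq:tube} bounds every entry of $X-[x]$ by $3\delta$. The entries of $M_l(x)$ are bounded by $3nB$, and those of $A_l(X-[x])$ by $6nB\delta$. So the determinant in \eqref{eq:quad} differs from $f_l(x)$ by at most $72n^2B^2(\delta+\delta^2)\le\mu$.
\end{proof}

All these determinants equal $1$ at $X=0$. Hence, for any $G_0$ and $G_i=G_0+\Delta_i$, the set $\Omega_0$ is the component of $0$ in $\mathcal W$.

\begin{theorem}\label{th:pspace}
Deciding whether a finite list of rational matrices is trackable is PSPACE-complete. It remains so under either of the following restrictions:
\begin{itemize}
\item[a.] $n_y=2$, and every $G_i$ has full row rank.
\item[b.] $G_0=I$, $\det G_i>0$, $\rank\Delta_i\le2$, and $\|\Delta_i\|\le1+\varepsilon$, where $\varepsilon>0$ is any fixed number.
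\end{itemize}
The problem is decidable in polynomial time if $\rank\Delta_i\le1$ for all $i$, in particular if $n_y=1$, or if both $n_u$ and $n_y$ are fixed.
\end{theorem}
\begin{proof}
(1: Upper bounds.) C1 is a rank test. For C2, note that $\Omega$ is homeomorphic to
\begin{equation*}
\mathcal Z=\{(X,Z_1,\dots,Z_m):(I+\Delta_iX)Z_i=I\text{ for all }i\},
\end{equation*}
which is defined by polynomially many quadratic equations in some $\R^N$. Let $\mathcal T\subset\mathcal Z$ be the part where $G_0X=G_0G_0^\dagger$. Consider
\begin{equation*}
(\mathcal Z\times\{0\})\cup(\mathcal T\times[0,1])\cup(\R^N\times\{1\}).
\end{equation*}
Condition C2 holds exactly when the point of $\mathcal Z\times\{0\}$ with $X=0$ is connected in this set to $(0,1)$. By F2, this is decidable in PSPACE. For fixed $n_u,n_y$, we use $\Omega$ itself in place of $\mathcal Z$, and F2 gives polynomial time.

If all $\Delta_i$ have rank at most one, then $\Omega_0$ is the open polyhedron $\{X:1+\tr(\Delta_iX)>0\text{ for all }i\}$. Condition C2 is then a linear program.

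(2: Encoding a graph.) Take an instance of F1 with vertices $1,\dots,n$ and admissible sets $J_0,J_1$. We may assume $J_1\not\subseteq J_0$, since nested admissible sets are equivalent. Put $\eta=1/(4n+4)$ and $z=\mathbf 1_{J_0}+x$. Apply Lemma~\ref{le:sim} with $\mu=\eta^2$ to the functions
\begin{equation}\label{eq:fs}
1+\eta-z_a,\qquad\sum_{a}z_a-k+\eta,\qquad\eta^2-z_az_b,
\end{equation}
where the first is taken for each vertex $a$ and the last for each edge $ab$. All are positive at $x=0$. They have the required form, since $f=\det\diag(f,1)$ and
\begin{equation*}
\eta^2-z_az_b=\det\begin{bmatrix}\eta&z_a\\z_b&\eta\end{bmatrix}.
\end{equation*}
Define
\begin{equation*}
x^*=\mathbf 1_{J_1}-\mathbf 1_{J_0},\qquad V=[x^*],\qquad g=\frac{\mathbf 1_{J_1}}{|J_1\setminus J_0|}.
\end{equation*}
Then $g^Tx^*=1$, and $V\in\mathcal W$ because $J_1$ is admissible.

Suppose first that $J_0$ and $J_1$ are equivalent. Move $z$ along the edges of $[0,1]^n$ prescribed by the successive additions and deletions. Along this path $z_az_b=0$ for every graph edge, and $\sum_az_a\ge k$. By Lemma~\ref{le:sim}.a, $[x]$ moves within $\mathcal W$ from $0$ to $V$.

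Conversely, suppose that a path $X(t)\in\mathcal W$, $t\in[0,1]$, starts at $0$ and ends with $g^Tx=1$. Here $x(t)$ is read from $X(t)$ as in Lemma~\ref{le:sim}.b, which gives
\begin{equation}\label{eq:relaxed}
z_a<1+2\eta,\quad\sum_az_a>k-2\eta,\quad z_az_b<2\eta^2
\end{equation}
for all vertices $a$ and edges $ab$. Let $J(t)=\{a:z_a(t)\ge2\eta\}$. The last inequality in \eqref{eq:relaxed} shows that $J(t)$ is independent. The first two give
\begin{equation*}
k-2\eta<\sum_az_a\le|J(t)|+2n\eta,
\end{equation*}
so $|J(t)|>k-\frac12$. Thus $J(t)$ is admissible.

By continuity, $J(t')\subseteq J(t)$ for all $t'$ near $t$. The equivalence class of $J(t)$ is therefore locally constant, and hence constant. At the start, $J(0)=J_0$. At the end, $g^Tx=1$ means $\sum_{a\in J_1}z_a=|J_1|$. With \eqref{eq:relaxed}, this gives $z_a\ge1-2n\eta>2\eta$ on $J_1$, so $J_1\subseteq J(1)$. Hence $J_0$ and $J_1$ are equivalent.

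(3: Two outputs.) Let $G_0=[g]^T$ and $G_i=G_0+\Delta_i$. Then $G_0V=I_2$, and each $G_iV=I_2+\Delta_iV$ is invertible. So all gains have full row rank and C1 holds. Condition C2 asks for $X\in\Omega_0$ with $G_0X=I_2$. The matrix $V$ satisfies this equation, and its $(1,1)$ entry reads $g^Tx=1$. By step 2, the list is trackable exactly when $J_0$ and $J_1$ are equivalent. This proves a.

(4: Square plants.) Keep the matrices $\Delta_i$ of step 2, and add $\Delta_0=0$ and $\Delta_*=\kappa V^\dagger$ with $\kappa>0$. If $z\in[0,1]^n$, then $x^*_ax_a\ge0$ for every $a$. Hence
\begin{equation}\label{eq:extra}
\det(I_2+\Delta_*[x])=\Bigl(1+\kappa\frac{x^{*T}x}{\|x^*\|^2}\Bigr)^2\ge1
\end{equation}
on that cube. Consider the square gains $\Gamma_i=I_{2n}+V\Delta_i$, with nominal gain $\Gamma_0=I_{2n}$. For $Y\in\R^{2n\times2n}$,
\begin{equation*}
\det\bigl(I_{2n}+(\Gamma_i-\Gamma_0)Y\bigr)=\det(I_2+\Delta_iYV).
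\end{equation*}
Taking $Y=I$ shows that $\det\Gamma_i>0$. So the $\Gamma_i$ are trackable exactly when some path $Y(t)$ from $0$ to $I$ keeps these determinants positive.

Such a path gives the path $Y(t)V$ from $0$ to $V$ in $\mathcal W$, so $J_0$ and $J_1$ are equivalent. Conversely, if they are equivalent, the cube path of step 2 lifts to
\begin{equation*}
Y(t)=[x(t)]V^\dagger+t(I-VV^\dagger).
\end{equation*}
It runs from $0$ to $I$ and satisfies $Y(t)V=[x(t)]$. By step 2 and \eqref{eq:extra}, all determinants stay positive.

Finally, trackability does not depend on which gain is called nominal. For invertible gains, it is also unchanged by an invertible change of output coordinates. We may therefore replace each $\Gamma_i$ by $\Gamma_*^{-1}\Gamma_i$ and take the member equal to $I$ as nominal. The determinants remain positive. Since $\Gamma_*V=(1+\kappa)V$,
\begin{equation*}
\Gamma_*^{-1}\Gamma_i-I=\frac{V\Delta_i-\kappa VV^\dagger}{1+\kappa}.
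\end{equation*}
This matrix has rank at most two and vanishes for $i=*$. Its norm is at most $1+\varepsilon$ once $\kappa\ge\max_{i\ne*}\|V\Delta_i\|/\varepsilon$, and an integer $\kappa$ of polynomial bit length suffices. This proves b.
\end{proof}

\begin{remark}
By Remark~\ref{re:small}, every list with $G_0=I$ and $\|\Delta_i\|<1$ is trackable. Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time test decides all lists under any norm bound larger than one. Likewise, the tractability of rank-one uncertainty \cite{rm} ends at rank two. By Corollary~\ref{co:gap}, approximation does not help: it is PSPACE-hard to tell whether the best worst-case gain $\max_G\|S_G\|$ is $0$ or $1$.
\end{remark}

\begin{corollary}\label{co:simul}
Given rational $B_0,\dots,B_m$, deciding whether one proper LTI dynamic state feedback of any order stabilizes all the systems $\dot x=B_iu$ is PSPACE-complete, even for $x\in\R^2$.
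\end{corollary}
\begin{proof}
Each $B_i$ must have full row rank, so assume this. For a proper $K$, let $S_i=(I+B_iK/(s+1))^{-1}$ and $Q_i=KS_i$. The map $K\mapsto\tilde K=sK/(s+1)$ is a bijection on proper controllers. The four closed-loop maps that determine internal stability of $B_i/s$ under $\tilde K$ are
\begin{equation*}
S_i,\qquad\frac{s}{s+1}Q_i,\qquad\frac1sS_iB_i,\qquad\frac1{s+1}Q_iB_i .
\end{equation*}
We have $S_i=I-B_iQ_i/(s+1)$, and $B_i$ has a right inverse. So all four maps are stable exactly when $Q_i$ is stable and $S_i(0)=0$. This says that $K$ solves Problem~\ref{pr:main} for the plants $B_i/(s+1)$, with $u=Ke$. Theorems~\ref{th:iff} and~\ref{th:pspace} now apply.
\end{proof}

\subsection{Order of the Inverse}
We now bound the size of a solution. The polygon used in Theorem~\ref{th:iff} may need a very large number of sides, so we use polynomial arcs instead. The following lemma is a one-dimensional form of the parametrization method of Yomdin and Gromov \cite{gromov,yomdin}. We prove it to obtain polynomial dependence on all parameters.

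\begin{lemma}\label{le:approx}
Let a simple semialgebraic arc lie in the ball $\|\xi\|\le R$ of $\R^N$, and let its Zariski closure have degree $\nu$. For $0<\delta<1\le R$, its $\delta$-neighborhood contains a piecewise polynomial path with the same endpoints. The number of pieces and their degrees are bounded by a polynomial in $N$, $\nu$, and $\log(R/\delta)$.
\end{lemma}
\begin{proof}
Put $r=\lceil\log_2(4NR/\delta)\rceil$ and $\delta'=R2^{-r}$. On the normalization of an irreducible component of the closure, let $t$ be a nonconstant coordinate and $x$ any coordinate. Both have degree at most $\nu$, and the genus is $O(\nu^2)$. So $dt$ has $O(\nu^2)$ zeros, counted with multiplicity. The derivatives $d^ix/dt^i$ have poles only at these zeros and at the poles of $x$. Each differentiation raises a pole order by at most one plus the vanishing order of $dt$. Hence $d^ix/dt^i$ has degree $O(i\nu^2)$.

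Cut the arc at the $O(\nu^2)$ singular points of the closure. For all pairs $x,t$, also cut it at the zeros and poles of $dx/dt\pm1$ and $d^{r+1}x/dt^{r+1}$, ignoring functions that vanish identically. This leaves $O(N^2r\nu^2)$ pieces.

On one piece, let $t$ be the coordinate with the largest tangent component at some point. Then $|dx/dt|\le1$ throughout, for every $x$. The piece is thus a graph over a $t$-interval, on which each $x^{(r)}$ is monotone.

Let $t$ be at distance $h$ from the nearer end of this interval. Apply the mean value theorem to the $r$th finite difference with step $h/r$ on each side of $t$. It gives a point on each side where $|x^{(r)}|\le R(2r/h)^r$. By monotonicity, the same bound holds at $t$. On $[t-h/24,t+h/24]$, the Taylor polynomial of degree $r-1$ therefore has error at most
\begin{equation*}
R\Bigl(\frac{4r}{h}\Bigr)^r\frac{(h/24)^r}{r!}\le R2^{-r}=\delta',
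\end{equation*}
where we used $r!\ge(r/3)^r$.

A total of $O(r)$ such intervals cover all points at distance at least $\delta'$ from the ends. Join consecutive Taylor arcs, and the ends of the piece, by line segments. Both ends of each segment are within $2\delta'$ of one point of the arc in every coordinate. Since $2\sqrt N\delta'<\delta$, the path stays in the $\delta$-neighborhood.
\end{proof}

\begin{theorem}\label{th:order}
There are absolute constants $c,c'>0$ such that the following hold.
\begin{itemize}
\item[a.] Let $\G$ be a trackable rational list of total bit length $\ell\ge2$. Then $Q_0$ in Theorem~\ref{th:iff} can be chosen with McMillan degree at most $\ell^{\,c(n_un_y)^c}$.
\item[b.] For every $n\ge2$, there is a trackable list of fewer than $10n$ matrices in $\mathbb Q^{2\times2n}$, with entries of $O(n)$ bits, with the following property. Every solution of Problem~\ref{pr:main} for the two-state plants $G_i/(s+1)$ has at least $2^{n-1}-2$ states and satisfies
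\begin{equation}\label{eq:stiff}
\lambda_{\max}/\lambda_{\min}\ge\exp(c'2^n-4),
\end{equation}
where $\lambda_{\max}$ and $\lambda_{\min}$ are the largest and smallest moduli of the closed-loop poles over the whole list.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Write $E$ for a bound of the form $\ell^{\,c(n_un_y)^c}$, where $c$ may increase from line to line. Let $F(X)$ be $\prod_i\det(I+\Delta_iX)$ with denominators cleared. Its degree and coefficient bit lengths are $\ell^{O(1)}$. Consider
\begin{align*}
\mathcal V&=\{(X,w):wF(X)=1\},\\
\mathcal V'&=\{(X,w)\in\mathcal V:G_0^TG_0X=G_0^T\}.
\end{align*}
Both are smooth manifolds and closed sets. The first is homeomorphic to $\Omega$, and the second corresponds to the equation in C2.

The function $\rho=\tr(X^TX)+w^2$ is proper on both. By the semialgebraic Sard theorem, it has finitely many critical values on each. Applied to the Lagrange equations, F4 shows that these values are below $R^2$ for some $R$ with $2\le R\le2^E$.

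Every component of $\mathcal V'$ contains a minimizer of $\rho$, and so meets $\mathcal V_R=\mathcal V\cap\{\rho\le R^2\}$. Also, the gradient flow of $\rho$ retracts $\mathcal V$ onto $\mathcal V_R$. By C2, the point with $X=0$ is therefore connected within $\mathcal V_R$ to a point of $\mathcal V'$. If the two points coincide, take $Q_0=0$. Otherwise F3 joins them in $\mathcal V_R$ by an arc of degree at most $E$.

On this arc $|F|\ge1/R$, while $\|\nabla F\|\le2^E$ on the ball of radius $R+1$. So $F\ne0$ on a $\delta$-neighborhood of the arc with $\log(1/\delta)\le E$. Apply Lemma~\ref{le:approx} and drop the coordinate $w$. We obtain a path in $\Omega$ from $0$ to a matrix as in C2, made of at most $E$ polynomial pieces of degree at most $E$.

It remains to make the pieces short. For a piece $\gamma:[0,1]\to\Omega$, the polynomial $F(\gamma(t))$ has at most $E$ complex roots, none in $[0,1]$. Cut $[0,1]$ at their real parts. A closed disc having a resulting subinterval as its diameter contains no root. Indeed, its points other than the two real endpoints have real parts strictly inside that subinterval. After rescaling $t$, we have at most $E$ short arcs in $\Omega_{\mathbb C}$. Lemma~\ref{le:real} gives the bound.

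(b) Let $T(t)=4t(1-t)$ and $\mu=20^{-n}$. Apply Lemma~\ref{le:sim} to the $2(n-1)$ functions
\begin{equation*}
\mu\pm\bigl(x_{a+1}-T(x_a)\bigr)=\det\begin{bmatrix}\mu\pm x_{a+1}&\pm4x_a\\1-x_a&1\end{bmatrix}.
\end{equation*}
Take $G_0=[g]^T$ with $g=(1,0,\dots,0)^T$, and $G_i=G_0+\Delta_i$. This list has $10n-1$ members. For $x_1=t\in[0,1]$ and $x_{a+1}=T(x_a)$, the path $[x]$ lies in $\mathcal W$ and ends with $G_0[x]=I_2$. At its end every $G_i[x]$ is invertible, so C1 and C2 hold.

Now take any solution, with $n_K$ states, and form $X(s)$ as in \eqref{eq:Xs}. As $s$ decreases from $\infty$ to $0$, it stays in $\mathcal W$, and $x_1=X_{11}$ goes from $0$ to $1$. Lemma~\ref{le:sim}.b gives $|x_a|<2$ and $|x_{a+1}-T(x_a)|<2\mu$. Since $T$ is $20$-Lipschitz on $[-2,2]$,
\begin{equation*}
|x_n-T^{n-1}(x_1)|\le2\mu\,20^{n-1}/19<1/4
\end{equation*}
whenever $x_1\in[0,1]$. The iterate $T^{n-1}$ alternates between $0$ and $1$ at $2^{n-1}+1$ increasing points of $[0,1]$, and $x_1$ first reaches these points in order. Hence $h(s)\triangleq X_{n1}(s)$ crosses $[\frac14,\frac34]$ at least $2^{n-1}$ times on $[0,\infty]$.

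Let $\chi_i$ be the closed-loop characteristic polynomial for plant $i$, of degree $n_K+2$. All plants have the open-loop polynomial $(s+1)^2$, so \eqref{eq:DK} gives $\det(I_2+\Delta_iX(s))=\chi_i/\chi_0$. By Lemma~\ref{le:sim}.c, there are indices $i_\pm$ with
\begin{equation}\label{eq:chi}
1\pm h(s)/2=\chi_{i_\pm}(s)/\chi_0(s).
\end{equation}
So $h$ has degree at most $n_K+2$. It is nonconstant and takes the value $\frac12$ at least $2^{n-1}$ times. Thus $n_K\ge2^{n-1}-2$.

By \eqref{eq:chi}, $h$ is holomorphic and omits $\pm2$ away from the closed-loop poles. On $[0,\lambda_{\min}/2]$, F5 with radius $\lambda_{\min}/2$ bounds the variation of $h$ by $C_L$. The same argument in the variable $1/s$ applies on $[2\lambda_{\max},\infty]$. In between, stability allows the radius $s$, so $|h'(s)|\le C_L/s$. The total variation is at least $2^{n-2}$, and therefore
\begin{equation*}
2^{n-2}\le C_L\bigl(2+\ln(4\lambda_{\max}/\lambda_{\min})\bigr).
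\end{equation*}
This gives \eqref{eq:stiff} with $c'=1/(4C_L)$.
\end{proof}

\begin{remark}
The full controller \eqref{eq:loop} consists of $Q$ and a copy of the nominal model. Part b shows that model reduction, proposed in \cite{kt} for high-order inverses, cannot always produce a small robust controller beyond the small-gain regime. This happens even when every plant has two states.
\end{remark}

\section{Numerical Examples}\label{sec:ex}
The following examples can be checked by hand.

\begin{example}
The nominal and perturbed non-minimum phase plants in the first example of \cite{kt} have gains
\begin{equation*}
G_0=\begin{bmatrix}1&3/5\\-1/2&2/3\end{bmatrix},\quad
G_1=\begin{bmatrix}1/500&3\\-1/40&20/21\end{bmatrix}.
\end{equation*}
The $(1,2)$ entry of $G_1G_0^{-1}-I$ is about $3.10$, so the small-gain argument does not apply. On the segment $X=tG_0^{-1}$, the roots of $\det(I+\Delta_1X)$ are about $-0.657$ and $1.033$. Both lie outside $\mathbb D$, so this segment is a single short arc. By Lemma~\ref{le:real} and Theorem~\ref{th:iff}, the second-order inverse $Q(s)=G_0^{-1}/(1+s/\epsilon)$ gives zero set-point error on both plants for small $\epsilon$.
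\end{example}

\begin{example}
Let $\G=\{I_2,-I_2\}$ and $G_0=I_2$. Every path of scalar matrices from $0$ to $I_2$ is blocked at $X=I_2/2$. For a family $\Pi_H$, a scalar filter times the nominal inverse therefore fails. Let $R_\theta$ be the rotation by $\theta$. The path $X=(I_2-R_\theta)/2$, $0\le\theta\le\pi$, has $\det(I_2-2X)=1$, so $\G$ is nevertheless trackable.
\end{example}

\begin{example}
Take $G_0=I_2$ together with the six gains
\begin{equation*}
\begin{bmatrix}1&\pm6\\0&1\end{bmatrix},\
\begin{bmatrix}1&0\\\pm6&1\end{bmatrix},\
\begin{bmatrix}-2&0\\0&-\frac12\end{bmatrix},\
\begin{bmatrix}-\frac12&0\\0&-2\end{bmatrix}.
\end{equation*}
All seven determinants equal $1$, so the sign test of \cite{morari} is passed. The four triangular gains force $|X_{12}|,|X_{21}|<\frac16$ on $\Omega_0$. A path from $0$ to $I_2$ must meet the hyperplane $X_{11}+X_{22}=1$. There, with $t=X_{11}$, the determinants associated with the last two gains sum to
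\begin{equation*}
-\tfrac12(1-3t)^2-\tfrac12(2-3t)^2-9X_{12}X_{21}<-\tfrac14+\tfrac14=0 .
\end{equation*}
They cannot both be positive, so C2 fails. No LTI controller of any order solves Problem~\ref{pr:main} for these seven plants $G_i/(s+1)$.
\end{example}

\section{Conclusion}\label{sec:conc}
For stable plants whose uncertainty is specified by steady-state gains, robust LTI set-point tracking reduces to a common-image condition and a path condition. The dual feedforward loop succeeds whenever these hold. For finite rational lists, deciding them is PSPACE-complete, and the worst-case order of the inverse is singly exponential. Two questions are left open: how to decide solvability for an individual family with frequency-dependent mismatch, and whether hardness persists for a bounded number of plants.

\end{document}
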